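# Q-SADDLe Needs No Heterogeneity Bound: Tight Accelerated Rates, an Exact Momentum Threshold, and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-SADDLe, due to Choudhary, Aketi and Roy, combines sharpness-aware minimization with quasi-global momentum for decentralized learning. Its convergence theorem assumes uniformly bounded data heterogeneity, uncompressed messages, and a momentum coefficient at most of the order of the spectral gap $\lambda$. We remove these restrictions without changing the updates. With suitably large momentum, Q-SADDLe achieves linear speedup on arbitrarily heterogeneous smooth objectives, although it has no gradient tracking or bias correction. On undirected networks, its iteration complexity depends on the network through $1/\sqrt\lambda$. Its compressed version pays a further factor $1/\zeta$, in the lower-order terms only, for any $\zeta$-contractive compressor. For general random or directed networks, we find the exact momentum threshold for stability. Without compression, a lower bound over all constant hyperparameters matches our complexity whenever the heterogeneity is at least the noise level.

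## 1 Introduction

In decentralized learning, $n$ agents train a common model by alternating local gradient steps with averaging over a sparse graph [3, 4]. Different local data pull their models apart. Quasi-global momentum (QGM) [2] counters this at no communication cost, by building the momentum buffer from successive mixed models. Choudhary, Aketi and Roy [1] combine QGM with Sharpness-Aware Minimization (SAM) [16], and report that the resulting method, Q-SADDLe, tolerates both extreme heterogeneity and compression.

Their main theorem bounds the average squared gradient norm by
$$
\mathcal O\Big(\frac{\Delta}{\tilde\eta T}+\frac{\tilde\eta L\sigma^2}{n}+\frac{\tilde\eta^2L^2(\sigma^2+\delta^2)}{\lambda^2}+L^2\rho^2\Big),\qquad \tilde\eta=\frac{\eta}{1-\beta},
$$
for a fixed buffer coefficient $\mu$. Here $\delta$ must bound the heterogeneity at every point of the parameter space, which fails even for two quadratics with different Hessians. The proof also requires $\beta/(1-\beta)\le\lambda/21$, whereas the experiments use $\beta=0.9$. The compressed algorithm is not analyzed.

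This raises a question: *what can Q-SADDLe guarantee with large momentum, unrestricted heterogeneity and compressed messages?* Our contributions are as follows.

- We prove linear speedup with no assumption on heterogeneity (Theorems 1 and 2, Corollary 3).
- On undirected networks we allow every $\beta<1$. We obtain the network factor $1/\sqrt\lambda$, or $1/(\zeta\sqrt\lambda)$ with compression.
- Under the network assumption of [1], we find the exact momentum threshold (Theorem 1, Proposition 5). We also reduce the error floor from $8L^2\rho^2$ to the optimal $L^2\rho^2$.
- We prove a finite-horizon lower bound for every constant choice of hyperparameters (Theorem 4). It also shows that our rates are impossible in the momentum range of [1].

Setting $\rho=0$ gives the same results for QGM. The table lists transient times, that is, the number of iterations after which the rate is $\mathcal O(1/\sqrt{nT})$, with problem constants fixed.

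| Method | Network | Bounded heterogeneity | No heterogeneity bound |
|---|---|---|---|
| Q-SADDLe [1], QGM [2] | general | $n^3/\lambda^4$ | not covered |
| Q-SADDLe, this paper | general | $n^{5/3}/\lambda^{8/3}$ | $n^3/\lambda^4$ |
| Q-SADDLe, this paper | undirected | $n^{5/3}/\lambda^{4/3}$ | $n^3/\lambda^2$ |
| MoTEF [13], compressed | undirected | $n^3/(\zeta^4\lambda^{10})$ | $n^3/(\zeta^4\lambda^{10})$ |
| Comp Q-SADDLe, this paper | undirected | $n^{5/3}/(\zeta^{8/3}\lambda^{4/3})$ | $n^3/(\zeta^4\lambda^2)$ |

## 2 Related Work

**Data Heterogeneity.** The heterogeneity and momentum restrictions of [1] are inherited from [2]. Restrictions of both kinds persist in the recent analysis of DPA [5], which also uses a quasi-global buffer.

The usual way to avoid a heterogeneity bound is to add tracking or bias correction [6, 7, 8]. Exact diffusion has transient time $n^3/\lambda^2$ [6]. DSMT [9] reaches $n^{5/3}/\lambda$ for lower-bounded local losses, sending two uncompressed vectors per iteration. Methods with inner gossip loops are optimal up to logarithms [10]. We do not improve on [9, 10] for uncompressed communication, and Theorem 4 shows that no constant tuning of Q-SADDLe can.

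The closest precedent for our first contribution is due to Cheng et al. [11]. They show that momentum removes the heterogeneity assumption from federated averaging, where a server supplies an exact global buffer.

**Communication Compression.** Comp Q-SADDLe uses the compressed gossip step of Choco-SGD [12]. MoTEF [13] combines this step with momentum tracking and sends two compressed vectors per iteration. Its complexity is
$$
\mathcal O\Big(L\Delta\Big[\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma}{\zeta\lambda^{5/2}\epsilon^{3/2}}+\frac1{\zeta\lambda^3\epsilon}\Big]\Big).
$$
Our bound has a much weaker dependence on $\lambda$, while theirs has the better dependence on $\epsilon$ when $\sigma=0$. CED-EF [14] adds error feedback to exact diffusion and sends one compressed vector. Toghani and Uribe [15] accelerate compressed averaging by momentum, for sufficiently accurate compressors.

**Sharpness-Aware Minimization.** Si and Yun [17] show that a fixed perturbation radius leaves an error floor of order $L^2\rho^2$. Our example for the floor is of the same type.

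**Techniques.** Momentum is known to accelerate gossip [18] and strongly convex decentralized optimization [19]. Faster consensus under QGM was observed experimentally in [2], and [20] obtains a square-root improvement from outer momentum, with rates for homogeneous data. We use the virtual sequence of [1, 2], a small-gain argument in the spirit of [21], and asymmetric quadratics like those in lower bounds for local SGD [22].

## 3 Background

The agents minimize
$$
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{d\sim D_i}F_i(x;d).
$$
They start from a common point $x_0$ with $f(x_0)-\inf f\le\Delta$. We stack their vectors as rows of a matrix and denote averages over agents by bars. Let $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. As in [1], the error is
$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2 .
$$

We describe heterogeneity by any $\delta\ge0$ and $H\in[0,L]$ such that
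$$
\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\Big)^{1/2}\le\delta+H\|x-x_0\|\quad\text{for all }x.\tag{1}
$$
The assumption of [1] is the case $H=0$. For $L$-smooth $f_i$, the left side of (1) is $L$-Lipschitz. Hence **(1) always holds with $H=L$ and with $\delta$ equal to the heterogeneity at $x_0$.**

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 4 Methodology

We restate the two algorithms of [1]. Both have parameters $\eta>0$, $\rho\ge0$ and $\beta,\mu\in[0,1)$.

### 4.1 Q-SADDLe

Agent $i$ draws a sample $d_i^t$ and computes
$$
g_i^t=\nabla F_i(x_i^t;d_i^t),\qquad \tilde g_i^t=\nabla F_i\big(x_i^t+\rho\, g_i^t/\|g_i^t\|;\,d_i^t\big),
$$
with no perturbation if $g_i^t=0$. Starting from $M_0=0$,
$$
X_{t+1}=W_t\big(X_t-\eta\beta M_t-\eta\tilde G_t\big),\qquad M_{t+1}=\mu M_t+(1-\mu)\frac{X_t-X_{t+1}}{\eta}.\tag{2}
$$
The average model moves with the effective step $\tilde\eta=\eta/(1-\beta)$, while a constant difference between local gradients separates the agents only in proportion to $\eta$. Our results exploit this gap by taking $\beta$ close to one.

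### 4.2 Q-SADDLe with Compressed Communication

Comp Q-SADDLe keeps the same buffer update. It uses public copies $\hat X_t$ and an averaging rate $\gamma>0$:
$$
X_{t+1}=X_t-\eta\beta M_t-\eta\tilde G_t-\gamma(I-W)\hat X_t,\qquad \hat X_{t+1}=\hat X_t+Q(X_{t+1}-\hat X_t).\tag{3}
$$
The compressor acts on each row with fresh randomness. It may be biased, and it satisfies $\mathbb E\|Q(v)-v\|^2\le(1-\zeta)\|v\|^2$ for some $\zeta\in(0,1]$. We take $\hat X_0=X_0$, which is the initialization of [1] with the origin placed at $x_0$.

## 5 Convergence Rate Analysis

**Assumption 1 - Lipschitz Gradients.** Every $F_i(\cdot\,;d)$ is $L$-smooth.

In [1] this is stated for $f_i$, but the proof of their Lemma 3 applies it to $F_i$. We use it for $F_i$ only to bound the effect of the perturbation. For $\rho=0$, smoothness of $f_i$ suffices.

**Assumption 2 - Bounded Variance.** Samples are independent across agents and iterations, and $\nabla F_i(x;d)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

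**Assumption 3 - Doubly Stochastic Mixing Matrix.** Each $W_t$ is doubly stochastic and independent of the past and of the current samples. For some $\lambda\in(0,1]$ and all $Z$,
$$
\mathbb E\|W_tZ-JZ\|_F^2\le(1-\lambda)\|\Pi Z\|_F^2 .
$$

Such matrices may be random, time-varying and nonsymmetric. Put $\sigma_\rho=\sigma+L\rho$, and define the stability margin
$$
\kappa=1-\sqrt{1-\lambda}\,\Big(1+\frac{2\beta(1-\mu)}{1+\mu}\Big).
$$

**Theorem 1 (general networks).** *Let Assumptions 1–3 hold and let $\kappa>0$. Set $\chi=\eta L/\kappa$ and $\psi=\chi\tilde\eta HT$. If*
$$
\tilde\eta L\Big(1+\frac{5\beta}{2(1-\beta)(1-\mu)}\Big)\le1\qquad\text{and}\qquad \chi+2\psi\le\frac12,
$$
*then Q-SADDLe satisfies*
$$
\mathcal E_T\le(1+2\psi)\Big(\frac{2\Delta}{\tilde\eta T}+\frac{3\tilde\eta L\sigma_\rho^2}{n}\Big)+\bigg(\frac{L\rho+\chi(\delta+\sqrt\kappa\,\sigma_\rho)+\psi\sigma_\rho/\sqrt{nT}}{1-\chi-2\psi}\bigg)^2 .\tag{4}
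$$

For $H=0$, this implies the theorem of [1] throughout the parameter range of its proof (Appendix A.5). Every $\beta<1$ is admissible once $1-\mu\le\lambda/8$. For $H=0$, letting $T\to\infty$ and then $\eta\to0$ leaves exactly $L^2\rho^2$.

On a fixed undirected network, $\mu$ need not depend on $\lambda$.

**Theorem 2 (undirected networks and compression).** *There is an absolute constant $c\in(0,1/4]$ with the following property. Let Assumptions 1–3 hold with a fixed symmetric $W$. Consider either*

- *Q-SADDLe with $W\succeq-\frac23\mu I$, in which case set $\gamma=1$; or*
- *Comp Q-SADDLe with $\gamma\le1-\mu\le c\zeta$.*

*Set $\chi=\eta L/(\gamma\lambda)$ and $\psi=\chi\tilde\eta HT$. For every $\beta\in[0,1)$, if*
$$
\tilde\eta L\le c(1-\beta)(1-\mu),\qquad \chi\le c,\qquad\psi\le c,\qquad T\ge\frac1{\tilde\eta L},
$$
*then*
$$
\mathcal E_T\lesssim\frac{\Delta}{\tilde\eta T}+\frac{\tilde\eta L\sigma^2}{n}+\chi^2(\delta^2+\sigma^2)+L^2\rho^2 .\tag{5}
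$$

Uniformly weighted rings and tori satisfy $W\succeq-\frac35I$. The values $\beta=\mu=0.9$ used in [1] are therefore admissible for Q-SADDLe on these graphs at every size. With compression, the averaging rate $\gamma$ can be chosen independently of $\lambda$.

To state the complexity, define the effective heterogeneity at accuracy $\epsilon$:
$$
\delta_\epsilon=\delta+H\Delta/\sqrt\epsilon .
$$

**Corollary 3.** *Under Assumptions 1–3, let*

1. *$\Lambda=\lambda$ for Q-SADDLe on a general network;*
2. *$\Lambda=\sqrt\lambda$ for Q-SADDLe with a fixed symmetric $W\succeq-\frac35I$;*
3. *$\Lambda=\zeta\sqrt\lambda$ for Comp Q-SADDLe with a fixed symmetric $W$.*

*Let $0<\epsilon\le L\Delta$, and let $L\rho$ be at most a sufficiently small absolute multiple of $\sqrt\epsilon$. Then there are constant hyperparameters and a horizon $T$ such that $\mathcal E_T\le\epsilon$ and*
$$
T\lesssim\frac{L\Delta}{\epsilon}\bigg[\frac{\sigma^2}{n\epsilon}+\frac1\Lambda\Big(1+\frac{\sigma^2+\delta_\epsilon^2}{\epsilon}\Big)^{1/4}\bigg].\tag{6}
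$$

In particular, with no heterogeneity assumption and for small $\epsilon$, Comp Q-SADDLe needs
$$
\mathcal O\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{(L\Delta)^{3/2}}{\zeta\sqrt\lambda\,\epsilon^{3/2}}\Big)
$$
iterations, each sending one compressed vector per agent. Balancing the two terms of (6) gives the transient times $n^{5/3}/\Lambda^{8/3}$ for $H=0$ and $n^3/\Lambda^4$ for $H=L$.

**Theorem 4 (lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $n$ be even, $\lambda\le1/2$, $r=\sqrt{1-\lambda}$ and $W=rI+(1-r)J$. Let $0<\epsilon\le c_0\min\{L\Delta,\delta_\epsilon^2\}$. Suppose that Q-SADDLe, with some $(\eta,\beta,\mu,\rho,T)$, achieves $\mathcal E_T\le\epsilon$ on every problem in $\mathbb R^3$ with constants $(L,\Delta,\sigma,\delta,H)$. Then $L^2\rho^2\le\epsilon$ and*
$$
T\gtrsim\frac{L\Delta}{\epsilon}\bigg[\frac{\sigma^2}{n\epsilon}+\frac1\Lambda\Big(\frac{\delta_\epsilon^2}{\epsilon}\Big)^{1/4}+\frac{1-\beta}{\lambda}\Big(\frac{\delta_\epsilon^2}{\epsilon}\Big)^{1/2}\bigg]\tag{7}
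$$
*with $\Lambda=\sqrt\lambda$. If the momenta satisfy $\kappa\ge0$, then (7) holds with $\Lambda=\lambda$.*

Thus, in this range and when $\sigma\lesssim\delta_\epsilon$, case 2 of Corollary 3 is tight in all parameters. Case 1 is tight among momenta with $\kappa\ge0$. For $H=L$, the last term of (7) is at least $(1-\beta)L^2\Delta^2/(\lambda\epsilon^2)$, which rules out linear speedup in the momentum range of [1].

Momenta with $\kappa<0$ admit no guarantee under Assumption 3.

**Proposition 5 (the threshold is exact).** *Let $\kappa<0$, $n\ge2$ and $\delta>0$. For every $\eta>0$ and $\rho\ge0$, there are a fixed mixing matrix and a convex problem satisfying Assumptions 1–3, with $\sigma=H=0$, on which Q-SADDLe has $\mathcal E_T\to\infty$.*

## 6 Conclusion

With large momentum, the quasi-global buffer makes a heterogeneity bound unnecessary and accelerates mixing on undirected networks. Both effects survive contractive compression and the SAM perturbation. Our tuning uses the problem constants and the target accuracy. We have not shown that the dependence on $\zeta$ is tight, nor the lower-order noise term when $\sigma\gg\delta_\epsilon$. The boundary case $\kappa=0$ and time-varying hyperparameters also remain open.

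## References

[1] S. Choudhary, S. A. Aketi, K. Roy. SADDLe: Sharpness-aware decentralized deep learning with heterogeneous data. arXiv:2405.13961.

[2] T. Lin, S. P. Karimireddy, S. Stich, M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML 2021.

[3] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS 2017.

[4] A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML 2020.

[5] D. Ghaderyan, S. Werner. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871.

[6] S. Alghunaim, K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. IEEE Trans. Signal Processing, 2022.

[7] Y. Takezawa et al. Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data. arXiv:2209.15505.

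[8] Y. Hu, X. Chen, W. Liu, X. Mao. A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082.

[9] K. Huang, S. Pu, A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714.

[10] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML 2021.

[11] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR 2024.

[12] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML 2019.

[13] R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114.

[14] S. Alghunaim, K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013.

[15] M. T. Toghani, C. Uribe. Scalable average consensus with compressed communications. ACC 2022.

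[16] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[17] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS 2023.

[18] J. Liu, A. S. Morse. Accelerated linear iterations for distributed averaging. Annual Reviews in Control, 2011.

[19] A. Fallah et al. Robust distributed accelerated stochastic gradient methods for multi-agent networks. JMLR, 2022.

[20] P. Cagnasso, E. Belilovsky, E. Oyallon. Unifying local communications and local updates for LLM pretraining. arXiv:2606.11081.

[21] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optimization, 2017.

[22] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML 2020.

# Appendix

## A Theoretical Analysis

We abbreviate
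$$
a=1-\mu,\quad b=1-\beta,\quad\theta=1-ab,\quad s=\tilde\eta L,\quad r=\sqrt{1-\lambda},\quad\bar\sigma=\sigma_\rho/\sqrt n,
$$
and write $E_t=\Pi X_t$ and $V_t=X_{t+1}-X_t$. For a vector sequence, let $\|Y\|_T^2=\frac1T\sum_{t<T}\mathbb E\|Y_t\|^2$. For a sequence of $n$-row matrices, use $\|Y_t\|_F^2/n$ in place of $\|Y_t\|^2$. All such norms below are finite by Assumptions 1 and 2.

Let $\mathbb E_t$ condition on everything before the samples of iteration $t$. Define three matrices by their rows:
$$
(\Xi_t)_i=\nabla f_i(\bar x_t)-\nabla f(\bar x_t),\qquad (B_t)_i=\mathbb E_t\tilde g_i^t-\nabla f_i(\bar x_t),\qquad(\Omega_t)_i=\tilde g_i^t-\mathbb E_t\tilde g_i^t .
$$
Then $\Pi\tilde G=\Xi+\Pi B+\Pi\Omega$. We do not assume that the SAM gradient is unbiased. Since $\|\tilde g_i^t-g_i^t\|\le L\rho$, the rows of $\Omega_t$ have conditional variance at most $\sigma_\rho^2$. They are also conditionally independent and centered.

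Let $\bar g_t$ be the average of the $\tilde g_i^t$. Put $h_t=\mathbb E_t\bar g_t=\nabla f(\bar x_t)+\bar B_t$ and $h=\|(h_t)\|_T$. Then
$$
\|B\|_T\le D:=L\|E\|_T+L\rho,\qquad h\le\sqrt{\mathcal E_T}+D.\tag{8}
$$

**Filters.** Sequences are extended by zero to $t<0$, and $z$ denotes the forward shift. For a causal filter $\mathcal K=\sum_{j\ge0}k_jz^{-j}$ with summable coefficients, let $\|\mathcal K\|_\infty=\sup_{|z|=1}|\mathcal K(z)|$ and $\|\mathcal K\|_2^2=\sum_jk_j^2$. We use three facts:
$$
\|\mathcal KY\|_T\le\|\mathcal K\|_\infty\|Y\|_T,\qquad\|\mathcal K\Omega\|_T\le\|\mathcal K\|_2\,\sigma_\rho,\qquad\|\mathcal KY\|_T\le\|\mathcal K\|_2\|Y\|_T\ \text{ if }Y_t=0\text{ for }t\ge1.\tag{9}
$$
The first follows from causality and Parseval's identity, the second from orthogonality of martingale differences, and the third from the definition. For $\bar\Omega$, the second holds with $\bar\sigma$ in place of $\sigma_\rho$.

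The facts remain true, with the largest filter norm, if a different filter acts along each vector $u$ of an orthonormal basis of $\mathbb R^n$. For the second fact this uses $\mathbb E\|u^\top\Omega_t\|^2\le\sigma_\rho^2$.

**Lemma 6 (the average model).** *Both algorithms satisfy*
$$
L\|\bar V\|_T\le s\big(h+\sqrt{ab+b^2}\,\bar\sigma\big),\qquad\|\Xi\|_T\le\delta+\tilde\eta HT\big(h+\bar\sigma/\sqrt T\big).\tag{10}
$$
*If $s\big(1+\frac{5\beta}{2ab}\big)\le1$, then also*
$$
\mathcal E_T\le\frac{2\Delta}{\tilde\eta T}+3s\bar\sigma^2+D^2.\tag{11}
$$

*Proof.* Mixing preserves averages. With $v_t=b\bar M_t$,
$$
v_{t+1}=\theta v_t+(1-\theta)\bar g_t,\qquad\bar V_t=-\tilde\eta(\beta v_t+b\bar g_t).\tag{12}
$$
The filter from $\bar g$ to $v$ has nonnegative coefficients with sum $1$ and sum of squares at most $ab$. The same holds for the filter from $\bar g$ to $-\bar V/\tilde\eta$, with $ab+b^2$ in place of $ab$. This gives $\|v\|_T\le h+\sqrt{ab}\,\bar\sigma$ and the first bound in (10).

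Summing over time, $(x_0-\bar x_t)/\tilde\eta$ is a combination of $\bar g_0,\dots,\bar g_{t-1}$ with deterministic coefficients in $[0,1]$. Hence $\|\bar x-x_0\|_T\le\tilde\eta(Th+\sqrt T\bar\sigma)$, and (1) gives the second bound.

By (12), the virtual sequence $\tilde x_t=\bar x_t-\frac{\tilde\eta\beta}{ab}v_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\tilde\eta\bar g_t$. Smoothness gives
$$
\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\tilde\eta\langle\nabla f(\tilde x_t),h_t\rangle+\tfrac12L\tilde\eta^2(\|h_t\|^2+\bar\sigma^2),
$$
$$
2\langle\nabla f(\tilde x_t),h_t\rangle\ge\|\nabla f(\bar x_t)\|^2+\|h_t\|^2-\|\bar B_t\|^2-2q\|v_t\|\|h_t\|,\qquad q=\frac{s\beta}{ab}.
$$
Summing and applying Cauchy–Schwarz,
$$
\mathcal E_T+h^2\le\frac{2\Delta}{\tilde\eta T}+D^2+2qh\big(h+\sqrt{ab}\,\bar\sigma\big)+s(h^2+\bar\sigma^2).
$$
Now use $2q\sqrt{ab}\,h\bar\sigma\le\frac q2h^2+2s\bar\sigma^2$ and $s+\frac52q\le1$. ∎

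It remains to bound $D$. In both algorithms, the buffer update reads
$$
-\eta\beta M=a\beta\,\frac{z-1}{z-\mu}\,(X-X_0).\tag{13}
$$
On the unit circle, $|z-\mu|^2=a^2+\mu|z-1|^2$. Therefore
$$
\Big|\frac{z-1}{z-\mu}\Big|\le\min\Big\{\frac2{1+\mu},\frac{|z-1|}a\Big\}.\tag{14}
$$

### A.1 Proof for Theorem 1

Let $e=\|E\|_T$ and $F=\eta(\|\Xi\|_T+D)$. Assumption 3 and the centering of $\Omega_t$ give
$$
\mathbb E\|E_{t+1}\|_F^2\le r^2\,\mathbb E\|E_t-\eta\beta\Pi M_t-\eta(\Xi_t+\Pi B_t)\|_F^2+n\eta^2\sigma_\rho^2 .
$$
By (13) and (14), $\|\eta\beta\Pi M\|_T\le\frac{2a\beta}{1+\mu}e$. Since $E_0=0$, averaging over $t$ yields
$$
e^2\le\big((1-\kappa)e+F\big)^2+\eta^2\sigma_\rho^2 .
$$
If $e>F/\kappa$, factoring the difference of squares gives $\kappa(e-F/\kappa)^2\le\eta^2\sigma_\rho^2$. In either case, $e\le F/\kappa+\eta\sigma_\rho/\sqrt\kappa$.

Let $R$ be the numerator of the last fraction in (4). By (8) and (10),
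$$
D\le R+\chi D+\psi\big(\sqrt{\mathcal E_T}+D\big).
$$
With $u=\psi/(1-\chi-\psi)\in[0,1)$, this says
$$
D\le(1-u)\frac{R}{1-\chi-2\psi}+u\sqrt{\mathcal E_T}.
$$
By convexity, $D^2\le(1-u)R^2/(1-\chi-2\psi)^2+u\mathcal E_T$. Substitute this into (11) and divide by $1-u$. Since $(1-u)^{-1}=1+\psi/(1-\chi-2\psi)\le1+2\psi$, we obtain (4). ∎

### A.2 Proof for Theorem 2

**A common form.** Both algorithms can be written as
$$
X_{t+1}=\mathsf W(X_t-\eta\beta M_t-\eta\tilde G_t)+(I-\mathsf W)S_t .
$$
For (2), take $\mathsf W=W$ and $S=0$. For (3), take $\mathsf W=(I+\gamma(I-W))^{-1}$ and $S_t=X_{t+1}-\hat X_t$.

Let $u\perp\mathbf 1$ be an eigenvector of $\mathsf W$ with eigenvalue $w=1-\ell$, and put $\ell_*=\gamma\lambda$. In both cases, $\ell\ge\ell_*/4$ and $w\ge-\frac23\mu$. With compression, also $\ell\le2\gamma\le2a$. By (13),
$$
(w\phi+\ell z)\,u^\top X=u^\top(-\eta w\tilde G+\ell S),\qquad\phi(z)=(z-1)\Big(b+\beta\frac{z-1}{z-\mu}\Big).\tag{15}
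$$
With $\tau=1-w\theta$ and $k=a\ell$, expanding gives
$$
\mathcal K:=\frac1{w\phi+\ell z}=\frac{z-\mu}{p(z)},\qquad p(z)=(z-1)^2+\tau(z-1)+kz .
$$

**Lemma 7 (filter bounds).** *Let $-\frac23\mu\le w<1$ and $\Gamma=1+\sqrt k/\tau$. Then $\tau\asymp\ell+ab$, both roots of $p$ lie in the open unit disc, and*
$$
\|\mathcal K\|_\infty\lesssim\frac\Gamma\ell,\quad\|\mathcal K\|_2\lesssim\frac{\sqrt{a+\ell}}\ell,\quad\|(z-1)\mathcal K\|_\infty\lesssim1+\frac a\tau,\quad\|(z-1)\mathcal K\|_2\lesssim1+\frac a{\sqrt\tau}.
$$
*Moreover, $\ell\mathcal K=1+(1-z^{-1})\mathcal J$ for a causal filter $\mathcal J$ with*
$$
\|\mathcal J\|_\infty+\|\mathcal J\|_2^2\lesssim\frac b\ell+\frac1{ab}.
$$

*Proof.* We have $\tau=\ell+wab\le\ell+ab$. Let $m=1-|w|\theta-k/2$.

- If $w\ge0$, then $\tau\ge\max\{\ell,ab\}$, $m\ge\tau/2$, and $p(-1)=2+2w\theta-k\ge1$.
- If $w<0$, then $1\le\tau\le5/3$ and $p(-1)/2=m\ge\frac12-\frac\mu2+\frac{\mu^2}3\ge\frac5{16}$.

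So in both cases $\tau\asymp\ell+ab$, $m\ge\tau/6$ and $p(-1)\ge5/8$. Since also $p(1)=k>0$ and $|p(0)|=|w\theta|<1$, both roots lie in the open unit disc.

On the unit circle, write $\omega=|z-1|$. For $z\neq1$, the real part of
$$
\frac{p(z)}{z(z-1)}=1-\frac{w\theta}z+\frac k{z-1}
$$
is at least $m$. Hence $|p|\ge\tau\omega/6$. It follows that
$$
k\le|p|+\tau\omega+\omega^2\le7|p|+36|p|^2/\tau^2,
$$
so $|p|\gtrsim\min\{k,\tau\sqrt k\}$. Together with $\omega^2\le|p|+\tau\omega+k$, this gives
$$
\|1/p\|_\infty\lesssim\Gamma/k,\qquad\|\omega/p\|_\infty\lesssim1/\tau,\qquad\|\omega^2/p\|_\infty\lesssim\Gamma .
$$
The Yule–Walker variance formulas for a stable second-order autoregression give
$$
\|1/p\|_2^2=\frac{1+w\theta}{\tau k\,p(-1)}\lesssim\frac1{\tau k},\qquad\|\omega/p\|_2^2=\frac2{\tau\,p(-1)}\lesssim\frac1\tau .
$$
Consequently $\|\omega^2/p\|_2\lesssim1+\sqrt\tau+\sqrt{k/\tau}\lesssim1$. The four bounds involving $\mathcal K$ now follow from $|z-\mu|\le\omega+a$, $\ell\lesssim\tau$ and $\sqrt k\le a+\ell$.

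Finally, direct calculation gives $\mathcal J=z\big(\ell\mu-\tau-(z-1)\big)/p$. Thus $|\mathcal J|\lesssim(\tau+\omega)/|p|$. Using $2/\sqrt k\le\tau/k+1/\tau$, both $\|\mathcal J\|_\infty$ and $\|\mathcal J\|_2^2$ are $\lesssim\tau/k+1/\tau\lesssim b/\ell+1/(ab)$. ∎

From now on, filters act separately along each eigenvector, and hidden constants do not depend on $c$. The hypotheses give $1/(ab)\le c/s$ and $b/\ell_*=\chi/s\le c/s$. Therefore
$$
\|\mathcal J\|_\infty+\|\mathcal J\|_2^2\lesssim\frac1s,\qquad\eta L\|\mathcal K\|_\infty\lesssim\chi+\frac{\eta L}{b\sqrt{a\ell_*}}=\chi+\sqrt{\frac{\chi s}{ab}}\lesssim c.\tag{16}
$$
By (15), $E=E^g+E^c$, where $E^g=-\eta w\mathcal K\,\Pi\tilde G$ and $E^c=\ell\mathcal K\,\Pi S$. We show that $L\|E^g\|_T$ and $L\|E^c\|_T$ are both $\lesssim Z$, where
$$
Z=\chi(\delta+\sigma_\rho)+\sqrt s\,\bar\sigma+c(h+D).
$$

**The gradient part.** The gain $\|\mathcal K\|_\infty$ can be much larger than $1/\ell$, so we use the slow variation of $\Xi$. Let $\Xi'=(1-z^{-1})\Xi$. Then $\|\Xi_0'\|_F\le\sqrt n\,\delta$, and $\|\Xi_t'\|_F\le\sqrt nL\|\bar V_{t-1}\|$ for $t\ge1$. By (9), every causal filter $\mathcal F$ satisfies
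$$
\|\mathcal F\Xi'\|_T\le\|\mathcal F\|_2\,\delta/\sqrt T+\|\mathcal F\|_\infty L\|\bar V\|_T.\tag{17}
$$
Write $\mathcal K\Xi=(\Xi+\mathcal J\Xi')/\ell$. Applying (9), (16) and (17), and then (10) and $sT\ge1$, we obtain
$$
L\|E^g\|_T\lesssim\chi\Big(\|\Xi\|_T+\frac\delta{\sqrt{sT}}+\frac{L\|\bar V\|_T}s+\sigma_\rho\Big)+cD\lesssim Z .
$$

**The compression part.** Here $\ell_*\le a\le c\zeta$. We have $S_0=V_0$ and $S_{t+1}=V_{t+1}+S_t-Q(S_t)$. Hence $\|S\|_T\le\|V\|_T+\sqrt{1-\zeta}\,\|S\|_T$, which gives
$$
\tfrac\zeta2\|S\|_T\le\|V\|_T\le\|\bar V\|_T+\|(z-1)E^g\|_T+\|(z-1)E^c\|_T .
$$
By Lemma 7, $\|\ell(z-1)\mathcal K\|_\infty\lesssim\ell+a\lesssim c\zeta$. For small $c$, the last term can therefore be absorbed on the left. This step places no condition on $\lambda$ or $\beta$.

Since $(z-1)\mathcal K\Xi=z\mathcal K\Xi'$ and $z\mathcal K$ is causal, Lemma 7, (16) and (17) give
$$
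L\|(z-1)E^g\|_T\lesssim\chi\sqrt{as}\,\delta+L\|\bar V\|_T+sD+\eta L\big(1+a/\sqrt{\ell_*}\big)\sigma_\rho .
$$
Using (10) and $sb=\eta L=\chi\ell_*$, we conclude that
$$
\zeta L\|S\|_T\lesssim\chi\sqrt{as}\,\delta+s(h+D)+s\sqrt{ab}\,\bar\sigma+\chi\sqrt{a\ell_*}\,\sigma_\rho .
$$
Moreover, $\|\ell\mathcal K\|_\infty\lesssim\Gamma\lesssim\min\{b^{-1/2},\sqrt{a/\ell_*}\}$. Use $b^{-1/2}$ for the first three terms and $\sqrt{a/\ell_*}$ for the fourth. Because $s\le cab$ and $a\le\zeta$, this yields $L\|E^c\|_T\lesssim Z$.

**Combining the bounds.** By (8),
$$
D\lesssim L\rho+\chi(\delta+\sigma_\rho)+\sqrt s\,\bar\sigma+c\big(\sqrt{\mathcal E_T}+D\big).
$$
For small $c$, absorb the term $cD$. Substitute into (11), which applies since $s\le ab/4$, and absorb the term $c^2\mathcal E_T$. Finally, $\sigma_\rho^2\le2\sigma^2+2L^2\rho^2$ gives (5). ∎

### A.3 Proof for Corollary 3

Let $c$ be the constant of Theorem 2. In the three cases, take $a=\lambda/8$, $a=1/10$ and $a=\gamma=c\zeta$, respectively. In case 1, this gives $\kappa\ge\lambda/2-2a=\lambda/4$. For a large absolute constant $C$ and a small absolute constant $c'$, set
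$$
s=c'\min\Big\{\frac{n\epsilon}{\sigma^2},\ \Lambda\Big(1+\frac{\sigma^2+\delta_\epsilon^2}\epsilon\Big)^{-1/4}\Big\},\qquad b=\frac s{ca},\qquad\eta=\frac{sb}L,\qquad T=\Big\lceil\frac{CL\Delta}{s\epsilon}\Big\rceil .
$$
Since $\Lambda\lesssim a$, we have $b\le1$ for small $c'$. In every case $s=cab$, $sT\ge1$, and
$$
\chi\lesssim(s/\Lambda)^2\le c'^2,\qquad\psi\lesssim C(s/\Lambda)^2H\Delta/\epsilon\le Cc'^2 .
$$
So Theorem 1 or Theorem 2 applies, and gives
$$
\mathcal E_T\lesssim\frac{L\Delta}{sT}+\frac{s\sigma^2}n+\frac{s^4}{\Lambda^4}(\delta^2+\sigma^2)+L^2\rho^2\le\Big(\frac1C+c'+c'^4\Big)\epsilon+L^2\rho^2 .
$$
Choosing first $C$ and then $c'$ proves the claim. ∎

### A.4 Proof for Theorem 4

We test the hyperparameters on a sequence of problems. Steps 1–4 use only one coordinate, and Steps 1–3 use identical noiseless agents.

For $f=Lx^2/2$ and $x_0=\sqrt{2\Delta/L}$, the term $t=0$ alone forces $T\ge2L\Delta/\epsilon$. Hence, for small $c_0$,
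$$
N:=\Big\lceil\frac{\epsilon T}{L\Delta}\Big\rceil\le\frac{2\epsilon T}{L\Delta}\le\frac T8 .
$$
It suffices to bound $N$ from below by each term in the bracket of (7). Write $\alpha=\eta L$.

**Step 1: the radius.** Let $\rho'=\min\{\rho,\sqrt{2\Delta/L}\}$, $f'(x)=L(\rho'-|x|)_+$ and $x_0=0$. The SAM gradient at $0$ is $f'(\rho)=0$, so the iterates never move and $\mathcal E_T=L^2\rho'^2$. As $\epsilon<2L\Delta$, we get $L\rho\le\sqrt\epsilon$.

**Step 2: a slope.** Let $g=2\sqrt\epsilon$, $f'(x)=\min\{g,Lx_+\}$ and $x_0=\Delta/g$. All gradients lie in $[0,g]$, so by (12) each step has length at most $\tilde\eta g$. For $t\le\Delta/(2\tilde\eta g^2)$ we thus have $x_t\ge x_0/2\ge g/L$, and so $f'(x_t)^2=4\epsilon$. This forces $T\gtrsim\Delta/(\tilde\eta\epsilon)$, that is,
$$
b/N\lesssim\alpha.\tag{18}
$$

**Step 3: oscillation.** We claim that
$$
1/N\lesssim\tau_0:=ab+\alpha.\tag{19}
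$$
This is trivial if $\tau_0>1/2$. Otherwise, take $x_0=\sqrt{2\Delta/L}$ and
$$
f'(x)=\nu x+(L-\nu)\operatorname{sgn}(x)(|x|-\rho)_+,\qquad0<\nu<L .
$$
The SAM gradient equals $Lx+\nu\rho\operatorname{sgn}(x)$, and $|f'(x)|\ge L|x|-L\rho$. Letting $\nu\to0$, we find that $L\|x\|_T\le2\sqrt\epsilon$ for the trajectory driven by the gradient $Lx$. By (12), that trajectory obeys
$$
x_{t+1}=x_t+V_t,\qquad V_{t+1}=(1-\tau_0)V_t-a\alpha x_t,\qquad V_0=-\alpha x_0 .
$$

Let $T'=\min\{T,\lceil1/\tau_0\rceil\}$ and $\omega_0=\max\{\tau_0,\sqrt{a\alpha}\}$. For $t\le1/(4\omega_0)$, induction gives $x_t\in[x_0/2,x_0]$ and $-(\alpha+ta\alpha)x_0\le V_t\le0$. If $T'\le4/\omega_0$, this shows that $\sum_{t<T'}x_t^2\gtrsim T'x_0^2$.

If $T'>4/\omega_0$, then $\omega_0=\sqrt{a\alpha}>\tau_0$. The characteristic roots are then
$$
\varrho e^{\pm i\vartheta}=1-\tau_0/2\pm i\sqrt{a\alpha-\tau_0^2/4},
$$
with $1-\tau_0\le\varrho^2\le1$ and $\sin\vartheta\ge\omega_0/2>2/T'$. So $x_t=A\varrho^t\cos(t\vartheta+\vartheta_0)$ with $|A|\ge x_0$. For $t<T'$ we have $\varrho^{2t}\ge1/4$, and
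$$
\sum_{t<T'}\cos^2(t\vartheta+\vartheta_0)\ge\frac{T'}2-\frac1{2\sin\vartheta}\ge\frac{T'}4 .
$$

In both cases, $\epsilon T\gtrsim L\Delta T'$. For small $c_0$ this excludes $T'=T$, and (19) follows.

Now set
$$
\Theta=\frac bN+\min\Big\{\frac1N,\frac1{aN^2}\Big\}.
$$
If $\alpha\ge ab$, then (19) gives $1/N\lesssim\alpha$. Otherwise, (19) and (18) give $1/(aN^2)\lesssim b/N\lesssim\alpha$. Hence $\Theta\lesssim\alpha$.

Let $\mathcal A=\frac1N\sum_{j=1}^Nz^{-j}$. On the unit circle, $|\mathcal A|\le1$ and $|(z-1)\mathcal A|\le2/N$. By (14), the causal filter $\phi\mathcal A^2$ satisfies $\|\phi\mathcal A^2\|_\infty\le4\Theta\lesssim\alpha$. Averaging (2) over the agents gives $\phi(\bar x-x_0)=-\eta\bar g$. Therefore, on every problem and in each coordinate,
$$
\|\mathcal A^2\bar g\|_T\lesssim L\|\bar x-x_0\|_T.\tag{20}
$$

**Step 4: noise.** Let $F_i(x;d)=Lx^2/2+dx$, with $d$ uniform on $\{\pm\sigma\}$, and let $x_0=0$. Then $L\|\bar x\|_T\le\sqrt\epsilon$ and $|\bar g_t-L\bar x_t-\bar d_t|\le L\rho$. By (20), $\|\mathcal A^2\bar d\|_T^2\lesssim\epsilon$.

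The coefficients of $\mathcal A^2$ sum to one and are supported on the lags $2,\dots,2N$. So $(\mathcal A^2\bar d)_t$ has variance at least $\sigma^2/(2nN)$ for $t\ge2N$. Thus
$$
N\gtrsim\sigma^2/(n\epsilon).\tag{21}
$$

**Step 5: heterogeneity.** Choose signs $\iota_i=\pm1$ with sum zero. Let $R=\Delta/\sqrt\epsilon$, and define $\Phi$ by $\Phi(0)=0$ and $\Phi'(y)=\frac L{18}(2y+|y|)$. Start at the origin, without noise, on
$$
f_i(u,x,y)=\frac\epsilon\Delta(u-R)^2+\Phi(y)+\Phi(x+y)+\frac{\iota_i}2\,x\,(\delta+Hu).
$$
The common part and the last term are each $L/2$-smooth. The initial gap is $\Delta$, and (1) holds. From $\mathcal E_T\le\epsilon$ and $|\Phi'(y)|\ge L|y|/18$, we get
$$
\|\bar u-R\|_T\le R/2,\qquad L\|\bar x\|_T+L\|\bar y\|_T\lesssim\sqrt\epsilon .
$$

Let $P_t=\frac1n\sum_i(|y_i^t|+|x_i^t+y_i^t|)$. The $y$-coordinate of $\bar g_t$ is within $L\rho$ of $\frac L9(\bar x_t+2\bar y_t)+\frac L{18}P_t$. Hence (20) gives $L\|\mathcal A^2P\|_T\lesssim\sqrt\epsilon$. Since $\mathcal A$ has nonnegative coefficients, the same bound holds for every sequence dominated in absolute value by $P$.

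One such sequence is $e_t=\frac1n\sum_i\iota_ix_i^t$. Let $q_t$ be the $x$-coordinate of $\frac1n\sum_i\iota_i\tilde g_i^t$. Then
$$
\big|q_t-\tfrac12(\delta+H\bar u_t)\big|\le LP_t+L\rho .
$$
The identity (15) holds for all parameter values. With $w=r$, it reads $(r\phi+(1-r)z)e=-\eta rq$. Apply $L\mathcal A^4$, and use $r\ge1/\sqrt2$ and $1-r\le\lambda$:
$$
\alpha\|\mathcal A^4q\|_T\lesssim\big(\|\phi\mathcal A^2\|_\infty+\lambda\big)L\|\mathcal A^2e\|_T\lesssim(\alpha+\lambda)\sqrt\epsilon .
$$
The same bound therefore holds for $\alpha\|\mathcal A^4(\delta+H\bar u)\|_T$.

On the other hand, $\mathcal A^4$ reproduces constants from time $4N\le T/2$ onward. Thus
$$
\|\mathcal A^4(\delta+H\bar u)\|_T\ge\frac{\delta+HR}{\sqrt2}-\frac{HR}2\ge\frac{\delta_\epsilon}5 .
$$
So $\alpha\delta_\epsilon\lesssim(\alpha+\lambda)\sqrt\epsilon$. Since $\epsilon\le c_0\delta_\epsilon^2$, for small $c_0$ we conclude that
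$$
\Theta\lesssim\alpha\lesssim\lambda\sqrt\epsilon/\delta_\epsilon.\tag{22}
$$

**Combining the steps.** The first term of (7) is (21). The other two follow from (22), because $\Theta\ge1/N^2$ and $\Theta\ge b/N$.

If $\kappa\ge0$, then $a\beta\le1/r-1\le\lambda$. So either $b\ge1/2$ or $a\le2\lambda$, and in both cases $\Theta\ge\frac12\min\{1/N,1/(\lambda N^2)\}$. Since $\delta_\epsilon^2\ge\epsilon$, (22) now gives $N\gtrsim\lambda^{-1}(\delta_\epsilon^2/\epsilon)^{1/4}$. ∎

### A.5 Conditions on the Learning Rate and Momentum Coefficients

**Theorem 1 contains the theorem of [1].** The conditions in [1] are $H=0$ and
$$
\frac\beta{1-\beta}\le\frac\lambda{21},\qquad\eta L\le\frac\lambda7,\qquad s\le\frac14,\qquad\frac{s\beta}{ab}\le\frac1{\sqrt{12}} .
$$
They give $\kappa\ge\lambda/2-2\beta\ge17\lambda/42$, $\chi\le6/17$ and $s\big(1+\frac{5\beta}{2ab}\big)<1$. So Theorem 1 applies. Using $(x+y)^2\le3x^2+\frac32y^2$ in (4), we obtain
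$$
\mathcal E_T\le\frac{2\Delta}{\tilde\eta T}+\frac{6\tilde\eta L(\sigma^2+L^2\rho^2)}n+\frac{66\,\eta^2L^2}{\lambda^2}(\delta^2+\sigma^2+L^2\rho^2)+7.2\,L^2\rho^2 .
$$
Each term is at most the corresponding term in [1, Theorem 1].

**Proof for Proposition 5.** Let $W=(1-r)J+rU$, where the permutation matrix $U$ swaps agents 1 and 2. This satisfies Assumption 3. Take $x_0=0$ and
$$
f_i'(x)=\nu(2x+|x|)+\delta_i,\qquad\delta_1=-\delta_2=\delta,\qquad\delta_i=0\ \ (i>2),
$$
with $\nu\in(0,L/3]$ to be chosen. In this proof, constants may depend on all parameters.

The difference $e_t=x_1^t-x_2^t$ obeys (15) with $w=-r$. Its input $\tilde g_1^t-\tilde g_2^t$ is within $3\nu(|e_t|+2\rho)$ of $2\delta$. Together with the difference of the two buffers, it forms a two-dimensional linear system with characteristic polynomial $p$. Since $p(-1)=(1+\mu)\kappa<0$ and $|p(0)|<1$, the roots satisfy $z_1<-1$ and $|z_2|<1$.

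Let $y_{1,t}$ and $y_{2,t}$ be the coordinates of the state in an eigenbasis, and put $\Psi_t=|y_{1,t}|-|y_{2,t}|$. Fix $\varrho\in(1,|z_1|)$. For all sufficiently small $\nu$,
$$
\Psi_{t+1}\ge(|z_1|-C\nu)|y_{1,t}|-(|z_2|+C\nu)|y_{2,t}|-C\ge\varrho\Psi_t-C,
$$
with $C$ independent of $\nu$.

At $\nu=0$ the input is the constant $2\delta$, so $y_{2,t}$ is bounded. However, $e_t$ is unbounded, because the pole $z_1\ne\mu$ of $\mathcal K$ is not cancelled. Hence $\Psi_{t_0}>C/(\varrho-1)$ for some $t_0$. This strict inequality persists for small $\nu>0$, since the trajectory up to time $t_0$ converges as $\nu\to0$. Fix such a $\nu$. Then $\Psi_t$ grows exponentially, and by (13) so does $\max_{j\le t}|e_j|$.

Finally,
$$
\bar g_t\ge\nu\big(2\bar x_t+|e_t|/n-3\rho\big),
$$
while $\eta|\bar g_t|=|(\phi\bar x)_t|$ is at most a constant times $\max_{j\le t+1}|\bar x_j|$. So $\max_{j\le t}|\bar x_j|$ grows exponentially. Since $|f'(x)|\ge\nu|x|$, it follows that $\mathcal E_T\to\infty$. ∎
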